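# What Do Synthetic Environments Measure? Identifying Robustness to Class Distribution Shifts

Claude

*Autonomous unpublished manuscript*

## Abstract

A recent approach to class distribution shifts in zero-shot learning samples small sets of classes, computes the verification AUC in each, and balances the resulting scores. Its aim is robustness to a change in the prevalence of an unknown attribute. We ask which kinds of robustness these scores determine, allowing any penalty and environments of every size. We first construct two finite-dimensional representations whose scores have the same distribution at every size. An attribute brings one of them to chance level, while no attribute of that prevalence does so for the other. We then give a complete characterization. Among closed convex families of shifts that respect data processing, the score distributions determine the worst-case AUC if and only if the family is a Kullback–Leibler ball. In closed-world evaluation, by contrast, per-class scores determine the worst case over every such family.

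## 1 Introduction

A zero-shot verification system decides whether two data points belong to the same class, for classes that were absent from training. Its performance depends on the distribution of the new classes. A face recognition system, for example, may be deployed in a population dominated by a group that was rare in the training data.

Slavutsky and Benjamini [1] studied such shifts when the attribute defining the group is unknown. They form *synthetic environments* by sampling a few classes at a time, so that the composition of every attribute fluctuates between environments. Their VarAUC penalty is the variance of the AUC across environments, and their framework allows any other aggregation of the scores.

It is natural to expect that larger environments and a better aggregation would reveal exactly how much an unknown attribute can hurt. After all, every group eventually fills an environment by itself. We therefore ask: *which notions of robustness are determined by the distributions of the environment scores?*

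We first show, in a parametric model, that robustness to an unknown attribute is not among them (§3). We then find all the notions that are (§4). The scores determine the worst-case AUC over every Kullback–Leibler (KL) ball, and over no other closed convex family of shifts that respects data processing. To our knowledge, this question has not been considered before.

### 1.1 Problem Setup

Classes are drawn from a distribution $P$ on a standard Borel space, and data points from a fixed conditional distribution $P_{Z|C}$. A representation $g$ maps data points to nonzero vectors in a separable Hilbert space, and $d_g$ is the resulting cosine distance. Let
$$a_g(c_1;c_2,c_3)=\Pr\big(d_g(z_1,z_1')<d_g(z_2,z_3)\big),$$
where $z_1,z_1'$ come from $c_1$, $z_2$ from $c_2$, and $z_3$ from $c_3$, independently. The AUC under a class distribution $Q$ is $\mathrm{AUC}_Q(g)=\int a_g\,dQ^3$.

An environment $S=(c_1,\dots,c_k)$ consists of $k\ge2$ independent draws from $P$. Under the hierarchical sampling of [1], its score is
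$$\mathrm{AUC}_S(g)=\frac1{k^2(k-1)}\sum_{i}\sum_{j\ne j'}a_g(c_i;c_j,c_{j'}).\tag{1}$$
We work at the population level, so different environments are independent.

Two representations of the same data are **twins** if their scores (1) have the same distribution for every $k\ge2$. Any penalty computed from these scores has the same distribution for both twins.

A **shift family** $\mathcal U$ assigns to each distribution $P$ a set $\mathcal U(P)$ of distributions $Q\ll P$, subject to two conditions:

1. $\mathcal U(P)$ contains $P$, is convex, and is closed in total variation.
2. (*Data processing.*) If $Q\in\mathcal U(P)$ and a randomized map sends $P$ to $\tilde P$ and $Q$ to $\tilde Q$, then $\tilde Q\in\mathcal U(\tilde P)$.

Every $f$-divergence ball, restricted to $Q\ll P$, is a shift family. Two examples are central here:
$$\mathcal A_\rho(P)=\{Q: dQ/dP\le1/\rho\},\qquad \mathcal D_r(P)=\{Q\ll P:\mathrm{KL}(Q\|P)\le r\}.$$
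The first describes unknown attributes. It contains every reweighting of attribute values that each have prevalence at least $\rho$. Conversely, each $Q\in\mathcal A_\rho(P)$ is the class distribution of a group of prevalence $\rho$, which a class joins with probability $\rho\,dQ/dP$.

The worst-case AUC is
$$W_{\mathcal U}(g)=\inf_{Q\in\mathcal U(P)}\mathrm{AUC}_Q(g).$$
We call $\mathcal U$ **identifiable** if $W_{\mathcal U}(g)=W_{\mathcal U}(g')$ for all data distributions and all twins $g,g'$. Our goal is to find the identifiable families.

## 2 Background on Worst-Case Evaluation

**Closed-world scores.** Worst-case performance over unknown groups and divergence balls is well studied for losses that are averages over individuals [2, 3, 4]. There, identifiability is automatic. Suppose that performance is $\mathbb E_Q\,\varphi(c)$ for a bounded per-class score $\varphi$, whose law under $P$ is $P_\varphi$. Applying data processing to $\varphi$ and to the map $x\mapsto P(\cdot\mid\varphi=x)$ gives
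$$\inf_{Q\in\mathcal U(P)}\mathbb E_Q\,\varphi=\inf_{\nu\in\mathcal U(P_\varphi)}\int x\,d\nu(x).$$
Thus environments containing one class already determine the worst case over every shift family.

**AUC under shifts.** Weber et al. [5] bound performance, including the AUC, over Hellinger balls. Movahhedrad et al. [6] compare AUCs under changes in the mixture of given groups. We ask when the exact worst case can be recovered from environment scores without group information.

**Statistics of random subgraphs.** The closest question we know of is due to Sós, who asked whether a graphon is determined by the distributions of the edge counts of its samples. Cooley, Kang and Pikhurko [7] proved this for some two-step graphons, and showed that these distributions always determine the independence ratio. Our question concerns which worst-case values can be recovered from such distributions. Appendix A discusses other settings in which the KL divergence is singled out.

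## 3 Parametric Model of Indistinguishable Representations

A class in our model is a tuple $c=(t,b^1,\dots,b^n)$. The trait $t$ is uniform on $[0,1)$, and the *marks* $b^l$ are drawn independently from a distribution $\pi$ on a finite set $B$. Thus $P=\mathrm{Leb}\otimes\pi^n$. A data point is $z=(c,v)$, where the *view* $v$ is uniform on $\{1,\dots,m\}$.

Given offsets $\theta\in[0,1)^n$, mark $l$ has the *position*
$$\tau_l(c)=t-\theta_l \pmod 1.$$
Sort the classes of an environment by $\tau_l$ and list their $l$-th marks. We call this list the $l$-th *word*. Conditionally on all the traits, the words are independent with law $\pi^k$, whatever the offsets are. This is the principle behind distribution-free rank tests [8]. If the score is a fixed function of the words, then changing the offsets produces a twin.

For a concrete instance, take two binary marks with $\pi(1)=\rho$. Let $h_l(c,c')$ be the $l$-th mark of whichever class has the larger position $\tau_l$. For $m$ divisible by 3, Appendix B constructs a finite-dimensional representation $g_\theta$ such that, whenever $t(c_2)\ne t(c_3)$,
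$$a_{g_\theta}(c_1;c_2,c_3)=\frac1m+\Big(1-\frac1m\Big)^2\Big(1-\frac{h_1(c_2,c_3)+h_2(c_2,c_3)}3\Big).\tag{2}$$

A mark is most harmful at a high position. When $\theta=(0,\frac12)$, the two marks are most harmful on opposite halves of the population, so a harmful group needs only one rare mark per class. When $\theta=(0,0)$, the same damage requires classes carrying both marks, and these are too rare.

**Proposition 1.** *Let $0<\rho<\frac12$. The representations $g=g_{(0,1/2)}$ and $g'=g_{(0,0)}$ are twins. Their common AUC under $P$ is within $1/m$ of $1-2\rho/3$, and*
$$W_{\mathcal A_\rho}(g)\le\frac12-\frac\rho6+\frac1m,\qquad W_{\mathcal A_\rho}(g')\ge\frac{1+(1-\rho)^2}3-\frac1m .$$

The bounds differ by $(1-\rho)(1-2\rho)/6-2/m$, which is positive for large $m$. For example, take $m=300$ and $\rho=0.05$, the minority proportion in the face recognition experiment of [1]. Both representations have AUC above $0.96$ before the shift. One falls below $0.50$ on a group of prevalence 5%, whereas the other stays above $0.63$ on every such group.

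One might hope that the scores determine robustness up to some change in the prevalence parameter. The next proposition, proved in Appendix C.2, rules this out.

**Proposition 2.** *For all $0<\rho'<\rho<1$, there are twins $g,g'$ with $W_{\mathcal A_\rho}(g)<W_{\mathcal A_{\rho'}}(g')$.*

## 4 Characterization of the Identifiable Shifts

### 4.1 Kullback–Leibler Balls Are the Only Identifiable Families

The failure in §3 extends far beyond attribute shifts. The following is our main result.

**Theorem 1.** *A shift family $\mathcal U$ is identifiable if and only if $\mathcal U=\mathcal D_r$ for some $r\in[0,\infty]$.*

The endpoints correspond to allowing no shift and allowing every $Q\ll P$. The theorem does not assume that $\mathcal U$ is defined by a divergence, and it applies to a single family with no radius to vary.

For $r>0$, the family $\mathcal D_r$ contains shifts of arbitrarily large $\chi^2$ divergence. Total variation and Hellinger balls of positive radius contain shifts of arbitrarily large KL divergence. Hence none of these three kinds of ball is identifiable, unless it allows no shift or every shift. Neither is $\mathcal A_\rho$, for any $\rho\in(0,1)$.

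Necessity is proved in Appendix C. Changing the offsets shows that an identifiable family must allow a perturbation of each mark to be moved between equally likely parts of the population. We use this freedom to stack many copies of one shift on a small part. There, a typical-set argument converts them into copies of any shift of smaller KL divergence. We then spread the new copies over the population again.

### 4.2 What Does the Worst Environment Estimate?

Sufficiency follows from an explicit estimator.

**Proposition 3.** *Let $0<r<\infty$, and let $S_1,\dots,S_{n_k}$ be independent environments of size $k$, where $k^{-1}\log n_k\to r$. For every data distribution and every $g$,*
$$\min_{i\le n_k}\mathrm{AUC}_{S_i}(g)\longrightarrow W_{\mathcal D_r}(g)\quad\text{in probability}.$$

This is a form of Sanov's theorem for U-statistics [9], and we claim no novelty for the underlying large deviation principle. Appendix D gives a direct proof.

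About $\rho^{-k}$ environments are needed before one consists entirely of a given group of prevalence $\rho$. By Proposition 3, the worst of that many environments already reflects every shift of divergence $\log(1/\rho)$. The largest KL divergence in $\mathcal A_\rho$ is exactly $\log(1/\rho)$. Theorem 1 therefore shows that **$\mathcal D_{\log(1/\rho)}$ is the smallest identifiable family containing all attributes of prevalence $\rho$.**

## 5 Discussion

We have determined which worst-case values are encoded in the AUC scores of synthetic environments. The scores give a valid lower bound for unknown attributes, through the KL ball of radius $\log(1/\rho)$. No aggregation of them gives the exact value in general. A method that targets that value needs further information, such as the scores of individual class pairs together with the identities of the classes.

Our twins are constructed rather than trained, so the results do not conflict with the empirical gains in [1]. They concern the exact AUC, and do not cover the smoothed AUC used for gradient descent or the contrastive loss. Proposition 1 uses finite-dimensional representations, while our proofs of Proposition 2 and of necessity in Theorem 1 use infinite-dimensional ones. We leave open whether the full characterization holds when only finite-dimensional representations are allowed, and how large the gap in Proposition 1 can be made.

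## References

[1] Y. Slavutsky and Y. Benjamini. Class distribution shifts in zero-shot learning: Learning robust representations. *NeurIPS*, 2024. arXiv:2311.18575.

[2] T. Hashimoto, M. Srivastava, H. Namkoong, and P. Liang. Fairness without demographics in repeated loss minimization. *ICML*, 2018.

[3] J. Duchi and H. Namkoong. Learning models with uniform performance via distributionally robust optimization. *Annals of Statistics*, 2021.

[4] M. Li, D. Mittal, H. Namkoong, and S. Xia. Evaluating model performance under worst-case subpopulations. arXiv:2407.01316.

[5] M. Weber et al. Certifying out-of-domain generalization for blackbox functions. *ICML*, 2022.

[6] M. Movahhedrad, H. Hasani Balyani, and S. P. Mousavi Davoudi. When does an AUROC comparison survive a change in population mix? arXiv:2611.19762.

[7] O. Cooley, M. Kang, and O. Pikhurko. On a question of Vera T. Sós about size forcing of graphons. arXiv:2103.09114.

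[8] J. Hájek and Z. Šidák. *Theory of Rank Tests*. Academic Press, 1967.

[9] P. Eichelsbacher and U. Schmock. Large deviations of U-empirical measures in strong topologies and applications. *Ann. Inst. H. Poincaré Probab. Statist.*, 2002.

[10] A. Ahmadi-Javid. Entropic value-at-risk: A new coherent risk measure. *J. Optim. Theory Appl.*, 2012.

[11] B. Van Parys, P. Mohajerin Esfahani, and D. Kuhn. From data to decisions: Distributionally robust optimization is optimal. *Management Science*, 2021.

[12] D. Lacker. Law invariant risk measures and information divergences. arXiv:1510.07030.

[13] L. Pomatto, P. Strack, and O. Tamuz. The cost of information: The case of constant marginal costs. *American Economic Review*, 2023.

[14] N. Shiraishi and T. Sagawa. Quantum thermodynamics of correlated-catalytic state conversion at small scale. *Physical Review Letters*, 2021.

[15] P. Raghavendra and N. Tan. Approximating CSPs with global cardinality constraints using SDP hierarchies. *SODA*, 2012.

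## A Related Work on Characterizations of Relative Entropy

For linear losses, the worst cases over $\mathcal A_\rho$ and $\mathcal D_{\log(1/\rho)}$ are the conditional and the entropic value-at-risk [10]. Van Parys et al. [11] show that relative entropy balls give the least conservative predictor with a prescribed exponential guarantee. Relative entropy has also been characterized through the chain rule [12], and through additivity and linearity under dilution [13]. We assume no such rule for products or dilutions. The rearrangement property that replaces them (Lemma 5) is derived from identifiability. Converting many copies at once and then extracting a single copy, as in Lemma 6, is an idea familiar from catalytic state conversion [14].

## B Analysis of the Parametric Model

### B.1 Construction of the Representations

Call a function $K(c,c')$ *factorable* if it equals $\langle\phi(c),\psi(c')\rangle$ for bounded measurable maps $\phi,\psi$ into a separable Hilbert space. This property is preserved by sums and by multiplication by bounded functions of one argument.

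**Lemma 1.** *Let $K_1,\dots,K_N$ be symmetric and factorable, and let $m\ge2$ be such that $N$ divides $\binom m2$. There is a representation $g$ such that, whenever $t(c_2)\ne t(c_3)$,*
$$a_g(c_1;c_2,c_3)=\frac1m+\Big(1-\frac1m\Big)^2\frac1{N^2}\sum_{i,j}\mathbf 1\big[K_i(c_1,c_1)>K_j(c_2,c_3)\big].$$
*It is finite-dimensional if all the factorizations are.*

*Proof.* Assign an index $i$ to each pair of views $v<v'$, using all indices equally often. Give each pair its own orthogonal subspace. In that subspace, the point $(c,v)$ has component $\phi_i(c)$, the point $(c,v')$ has component $\psi_i(c)$, and all other views have component zero. Let $M>0$ bound the norms of the resulting vectors.

Next give each view its own orthogonal plane. To the vector of $(c,v)$, add a positive multiple of $(\cos t,\sin t)$ in the plane of $v$, so that the total norm is $3M$. This defines $g$. Since all norms are equal, cosine distances are ordered oppositely to inner products.

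Points of classes $c,c'$ with different views have inner product $K_i(c,c')\le M^2$, where $i$ is the index of the pair of views. Points with equal views have inner product at least $8M^2\cos1-M^2>M^2$. The maximum $9M^2$ is attained by identical points, and is not attained when the traits differ.

Thus a positive pair with equal views is closer than every negative pair. A positive pair with different views is farther than every negative pair with equal views. In the remaining case, which has probability $(1-1/m)^2$, the two indices are independent and uniform. ∎

### B.2 Comparison of the Twins (Proof of Proposition 1)

Let primes refer to the second class. Apply Lemma 1 to $K_3=-(t-t')^2$ and
$$K_l=(\tau_l-\tau_l')(b^l-b'^l)+(b^l+b'^l-1)(\tau_l-\tau_l')^2,\qquad l=1,2.$$
These kernels have finite rank and vanish on the diagonal. If $t\ne t'$, then $K_3<0$, and $K_l<0$ exactly when $h_l=0$. This gives (2).

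If the $l$-th word is $(y_1,\dots,y_k)$, the sum of $h_l$ over unordered pairs is $\sum_j(j-1)y_j$. The score is therefore a fixed function of the words, so $g$ and $g'$ are twins.

By (2), the AUC under any $Q\ll P$ is within $1/m$ of $1-\frac13\mathbb E_{Q^2}[h_1+h_2]$. Under $P$, each $h_l$ has mean $\rho$.

For $g$, condition on the group
$$\{t\ge\tfrac12,\ b^1=1\}\cup\{t<\tfrac12,\ b^2=1\},$$
which has prevalence $\rho$. Each $\tau_l$ remains uniform. Mark $l$ equals 1 when $\tau_l\ge\frac12$, and has mean $\rho$ otherwise. Hence $\mathbb E h_l=\frac34+\frac\rho4$, which gives the first bound.

For $g'$, both $h_1$ and $h_2$ are read from the same class. Their sum is at most 1 unless one of the two classes has both marks. Under $Q\in\mathcal A_\rho(P)$, a class has both marks with probability at most $\rho^2/\rho=\rho$. Hence $\mathbb E[h_1+h_2]\le2-(1-\rho)^2$, which gives the second bound. ∎

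## C Analysis of Identifiable Families (Necessity in Theorem 1)

We use the model of §3, and write $Q(J)$ for $Q(t\in J)$. A shift family $\mathcal V$ **covers** $\mathcal U$ if $W_{\mathcal V}(g')\le W_{\mathcal U}(g)$ for all twins $g,g'$. An identifiable family covers itself. We call $\mathcal U$ *nontrivial* if $\mathcal U\neq\mathcal D_0$.

### C.1 Changing the Offsets

For $1\le l\le n$, *channel* $l$ has position $\tau_l$ and label $b^l$. We add a channel 0, whose position is $t$ and whose label $b^0$ is the cell containing $t$ in a fixed finite partition of $[0,1)$. Its word depends only on the traits. The joint law of all $n+1$ words is therefore still independent of $\theta$.

Fix a channel and omit its index. For a set $E$ of label pairs and a set $H$ of labels, put $\sigma=\tau+\mathbf 1[b\in H]$ and define
$$\Pi_E(Q)=Q^2\big(\tau(c_1)>\tau(c_2),\ (b(c_1),b(c_2))\in E\big),$$
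$$T_{E,H}(Q)=Q^3\big(\sigma(c_1)\text{ is between }\sigma(c_2)\text{ and }\sigma(c_3),\ (b(c_2),b(c_3))\in E\big).$$
In the second definition, $E$ is required to be symmetric. A *rank functional* $\Phi^\theta$ is a constant plus a linear combination of these quantities over the channels, with all coefficients independent of $\theta$.

**Lemma 2.** *If $\mathcal V$ covers $\mathcal U$, then for every rank functional and all offsets $\theta,\theta'$,*
$$\inf_{\mathcal V(P)}\Phi^{\theta'}\le\inf_{\mathcal U(P)}\Phi^\theta .$$

*Proof.* By uniform approximation and scaling, we may assume that the coefficients are integers, not all zero. Write $\Gamma_K(Q)=Q^3(K(c_1,c_1)>K(c_2,c_3))$.

Let $s=-1$ on $E$ and $s=1$ elsewhere. The kernel
$$K=s(b,b')(\tau-\tau')_++s(b',b)(\tau'-\tau)_+$$
satisfies $\Gamma_K=2\Pi_E$. For symmetric $E$, the kernel equal to $\min(\sigma,\sigma')$ when $(b,b')\in E$, and to $\max(\sigma,\sigma')$ otherwise, satisfies $\Gamma_K=\frac13+T_{E,H}$. Ties have probability zero for $Q\ll P$, so $\Gamma_{-K}=1-\Gamma_K$ in both cases.

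Both kernels are symmetric and take values in $(-2,2)$. They are factorable, because $\min(x,x')=\langle\mathbf 1_{[0,x]},\mathbf 1_{[0,x']}\rangle_{L^2}$, $\max(x,x')=x+x'-\min(x,x')$, and $(x-x')_+=x-\min(x,x')$.

Consequently, $2\Phi^\theta$ is a constant plus $\sum_{i\le N}\Gamma_{K_i}$, for a list of such kernels and their negatives, with repetitions. Apply Lemma 1 with $m=2N$ to the kernels $K_i+4i$. The comparisons with $i\ne j$ have fixed outcomes. The resulting representation therefore satisfies
$$\mathrm{AUC}_Q(g_\theta)=\alpha_0+\alpha_1\Phi^\theta(Q),$$
where $\alpha_0$ and $\alpha_1>0$ depend on neither $Q$ nor $\theta$.

Within an environment, each comparison involving a single $K_i$ is decided by the labels and the order of the positions in its channel. This also holds for the terms of (1) with a repeated class. The score is thus almost surely a fixed function of the words, so $g_\theta$ and $g_{\theta'}$ are twins. The definition of covering gives the claim. ∎

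For $l\ge1$ and $f:B\to\mathbb R$, define the partial mean
$$F_{l,f}^\theta(Q,s)=\mathbb E_Q\big[f(b^l)\,\mathbf 1[\tau_l<s]\big].$$
A *discrepancy* $\Psi^\theta(Q)$ is a finite nonnegative combination of terms
$$\mathbb E_{c\sim Q}\Big[\beta(b^l)\big(F_{l,f}^\theta(Q,\tau_l(c))-x\big)^2\Big].\tag{3}$$
Here $x$ is a constant, and either $\beta\equiv1$, or $\beta$ is the indicator of a symbol $\star$ with $f(\star)=0$.

**Lemma 3.** *Suppose that $\mathcal V$ covers $\mathcal U$. Given $Q\in\mathcal U(P)$, a discrepancy $\Psi$, offsets $\theta,\theta'$, and $\delta>0$, there is $Q'\in\mathcal V(P)$ with*
$$\Psi^{\theta'}(Q')\le\Psi^\theta(Q)+\delta,\qquad |Q'(b^l=y)-Q(b^l=y)|\le\delta\quad\text{for all }l\ge0\text{ and }y.$$

*Proof.* Let $R\ll P$ be variable. In each channel,
$$R(b=y)=\sum_{y'}\big(\Pi_{\{(y,y')\}}(R)+\Pi_{\{(y',y)\}}(R)\big),\qquad R(b=y)^2=2\Pi_{\{(y,y)\}}(R).$$
Hence $\Delta(R)=\sum_{l,y}(R(b^l=y)-Q(b^l=y))^2$ is a rank functional. Its value does not depend on the offsets.

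Consider one term (3), and abbreviate $F=F^\theta_{l,f}(R,\tau_l(c))$ and $\bar f_R=\mathbb E_Rf(b^l)$. Both $\mathbb E_R\beta$ and $\mathbb E_R[\beta F]$ are combinations of the $\Pi_E$. Moreover,
$$\mathbb E_R[\beta F(\bar f_R-F)]=\tfrac12\,\mathbb E_{R^3}\big[\beta(b(c_1))f(b(c_2))f(b(c_3));\ \tau(c_1)\text{ is between }\tau(c_2),\tau(c_3)\big].$$
If $\beta\equiv1$, this is a combination of the $T_{E,\emptyset}$. If $\beta$ indicates $\star$, it is a combination of the differences $T_{E,\emptyset}-T_{E,\{\star\}}$, over sets $E$ not involving $\star$.

Now use the identity
$$(F-x)^2=-F(\bar f_R-F)+(\bar f_R-2x)F+x^2,$$
and replace $\bar f_R$ in the middle term by the constant $\bar f_Q$. Doing so in every term gives a rank functional $\Phi$ with $|\Phi^\theta(R)-\Psi^\theta(R)|\le C\sqrt{\Delta(R)}$, where $C$ is independent of $R$ and $\theta$.

Lemma 2, applied to $\Phi+\lambda\Delta$, gives $Q'\in\mathcal V(P)$ with
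$$\Phi^{\theta'}(Q')+\lambda\Delta(Q')\le\Psi^\theta(Q)+1/\lambda .$$
Since $\Phi$ is bounded, $\Delta(Q')=O(1/\lambda)$. Take $\lambda$ large. ∎

### C.2 Unbounded Likelihood Ratios (Proof of Proposition 2)

The following construction is used twice. Let $q\in\mathcal U(\pi)$ and $I_l=[\frac{l-1}n,\frac ln)$. Draw $t$ uniformly. If $t\in I_l$, draw mark $l$ from $q$ and all other marks from $\pi$, independently. Denote the resulting law by $Q^{[n]}$. Only one draw from $q$ is used, and replacing it by a draw from $\pi$ gives $P$. Thus $Q^{[n]}\in\mathcal U(P)$ by data processing.

**Lemma 4.** *If $\mathcal V$ covers a nontrivial family $\mathcal U$, then the likelihood ratios in $\mathcal V$ have no common finite bound.*

*Proof.* There are $Q_0\in\mathcal U(P_0)$ and an event $G$ with $\mu=Q_0(G)-P_0(G)>0$. Output a random sign with conditional mean $\mathbf 1_G-P_0(G)$. This gives $q\in\mathcal U(\pi)$, where $\pi$ is uniform on $\{\pm1\}$ and $q$ has mean $\mu$.

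Let $\Psi$ be the sum over $l$ of the terms (3) with $\beta\equiv1$, $f(y)=y$ and $x=\mu/n$. For $\theta_l=(l-1)/n$, we have $F^\theta_{l,f}(Q^{[n]},s)=\mu\min(s,1/n)$. Hence $\Psi^\theta(Q^{[n]})=\mu^2/(3n^2)$.

Lemma 3 with $\theta'=0$ gives $Q'\in\mathcal V(P)$ with $\Psi^0(Q')\le\mu^2/n^2$. Put $Y=\sum_{l=1}^nb^l$ and $F(s)=\mathbb E_{Q'}[Y\mathbf 1[t<s]]$. By Cauchy–Schwarz,
$$\mathbb E_{Q'}(F(t)-\mu)^2\le n\Psi^0(Q')\le\mu^2/n.\tag{4}$$

Suppose that all likelihood ratios in $\mathcal V$ are at most $\Lambda$. Then $\mathbb E_{Q'}Y^4\le3\Lambda n^2$. Choose $s_0$ with $Q'(t<s_0)=8/n$. For $s\le s_0$ and large $n$, Hölder's inequality gives
$$|F(s)|\le(8/n)^{3/4}(3\Lambda n^2)^{1/4}\le\mu/2 .$$
The left side of (4) is then at least $2\mu^2/n$, a contradiction. ∎

In particular, $\mathcal A_{\rho'}$ does not cover $\mathcal A_\rho$. This is Proposition 2.

### C.3 Moving the Marks

For the rest of Appendix C, $\mathcal U$ is identifiable and nontrivial. All intervals are nonempty and of the form $[u,u')\subseteq[0,1)$.

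**Lemma 5.** *Let $Q\in\mathcal U(P)$, and let $J_l,J_l'$ be intervals with $Q(J_l)=Q(J_l')$ for $1\le l\le n$. There is $Q'\in\mathcal U(P)$ such that*
$$Q'(t\in J_l',\,b^l=y)=Q(t\in J_l,\,b^l=y)\quad\text{for all }1\le l\le n,\ y\in B.\tag{5}$$

*Proof.* Denote the right side by $x_{l,y}$, and let $\theta_l,\theta_l'$ be the left endpoints of $J_l,J_l'$. We will place a rare new symbol $\star$ near the right end of $J_l$, so that a discrepancy can read off $x_{l,y}$. Fix $0<\epsilon<\frac12$. Constants in $O(\cdot)$ depend only on $n$ and $|B|$.

*Placing the symbol.* Choose $\gamma>0$ so small that each $J_l$ has a final subinterval $U_l$ of length $\gamma$ with $Q(U_l)\le\epsilon$. Put $\Lambda=2/(\gamma\epsilon^3)$. By Lemma 4, some shift in $\mathcal U$ raises the probability of an event from $p>0$ to $p'\ge\Lambda p$. In particular, $p<\frac12$.

Choose $0<\eta\le\min(\epsilon,p/n)$. Replace each mark by $\star$, independently with probability $\eta$. This sends $P,Q$ to $P_\eta,Q_\eta$, with $Q_\eta\in\mathcal U(P_\eta)$. The law $P_\eta$ is again of the form in §3, with alphabet $B\cup\{\star\}$.

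Let $G_l$ be the event that $t\in U_l$ and mark $l$ is the only star. Then $\gamma\eta/2\le P_\eta(G_l)\le\eta$. Classes without stars have probability at least $1-n\eta>p$. By adding some of them, we can enlarge $\bigcup_lG_l$ to an event $G$ with $P_\eta(G)=p$.

By data processing, $R=p'P_\eta(\cdot\mid G)+(1-p')P_\eta(\cdot\mid G^c)$ belongs to $\mathcal U(P_\eta)$. Its density is at least $\Lambda$ on $G$ and at most 1 elsewhere. By convexity, $\hat Q=(1-\epsilon)Q_\eta+\epsilon R$ also belongs to $\mathcal U(P_\eta)$. With $w_l=\hat Q(b^l=\star)$, we obtain
$$\eta/\epsilon^2\le w_l\le2\epsilon,\qquad \hat Q(b^l=\star,\ t\notin U_l)\le\eta\le\epsilon^2w_l.\tag{6}$$
The second estimate holds because the event in it is disjoint from $G$.

*Changing the offsets.* Write $F_{l,y}$ for the partial mean of the indicator of $y\in B$. Let $\Psi$ be the sum, over $l$ and $y\in B$, of the corresponding terms (3) with $\beta=\mathbf 1_{\{\star\}}$, $x=x_{l,y}$ and coefficient $1/w_l$.

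When $t\in U_l$, we have $|F^\theta_{l,y}(\hat Q,\tau_l)-x_{l,y}|\le\epsilon+\eta+Q(U_l)\le3\epsilon$. Elsewhere this difference is at most 1. Together with (6), this gives $\Psi^\theta(\hat Q)=O(\epsilon^2)$.

Let channel 0 use the partition generated by the $J_l'$. Lemma 3, with sufficiently small $\delta$, gives $\hat Q'\in\mathcal U(P_\eta)$ such that
$$\Psi^{\theta'}(\hat Q')=O(\epsilon^2),\qquad w_l/2\le\hat Q'(b^l=\star)\le3\epsilon,\qquad \hat Q'(J_l')=Q(J_l')+O(\epsilon).$$
Averaging over the classes with $b^l=\star$ shows that, for each $l$, some position $s_l$ satisfies
$$F^{\theta'}_{l,y}(\hat Q',s_l)=x_{l,y}+O(\epsilon)\quad\text{for all }y\in B.$$

Let $\tau_l^{\theta'}$ be the position under $\theta'$. Summing over $y$ and adding the mass of the stars gives
$$\hat Q'(\tau^{\theta'}_l<s_l)=Q(J_l)+O(\epsilon)=\hat Q'(J_l')+O(\epsilon).$$
The events $\{\tau_l^{\theta'}<s_l\}$ and $\{t\in J_l'\}$ are nested, so their symmetric difference has probability $O(\epsilon)$. Thus $\hat Q'$ satisfies (5) up to $O(\epsilon)$.

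*Passing to the limit.* Replace each star by a fresh draw from $\pi$, and resample $t$ uniformly within its cell of the partition. This sends $P_\eta$ to $P$ and preserves (5) up to $O(\epsilon)$. The resulting members of $\mathcal U(P)$ lie in a fixed finite-dimensional simplex. A subsequential limit as $\epsilon\to0$ belongs to $\mathcal U(P)$ and satisfies (5). ∎

### C.4 Converting One Shift into Another

**Lemma 6.** *Let $\pi,q$ be strictly positive distributions on a finite set $B$, and let $\tilde\pi,\tilde q$ be strictly positive distributions on a finite set $\tilde B$. If $q\in\mathcal U(\pi)$ and $\mathrm{KL}(\tilde q\|\tilde\pi)<\mathrm{KL}(q\|\pi)$, then $\tilde q\in\mathcal U(\tilde\pi)$.*

*Proof.* Denote the divergences by $\tilde D<D$, and fix $D'\in(\tilde D,D)$. Let $C=\max|\log(q/\pi)|$, and fix a positive integer $M$ with $D-(2C+1)/M>D'$. We let $n\to\infty$ and put $N=nM$.

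*Stacking.* Apply Lemma 5 to $Q^{[n]}$ with $J_l=I_l$ and $J_l'=I_1$. Under the resulting $Q'\in\mathcal U(P)$, the event $\{t\in I_1\}$ has probability $1/n$, and conditionally on it every mark has law $q$. The marks need not be independent. The variable
$$X=\frac1n\sum_{l=1}^n\log\frac{q(b^l)}{\pi(b^l)}$$
satisfies $|X|\le C$ and $\mathbb E_{Q'}[X\mid t\in I_1]=D$. Since $\mathbb E_Pe^{nX}=1$, we also have $P(X\ge x)\le e^{-nx}$.

The measure $Q'$ is atomless. We can therefore partition $\{t\in I_1\}$ into sets $G_1,\dots,G_M$ of $Q'$-probability $1/N$, in nondecreasing order of $X$. Put $x_i=\min_{G_i}X$ and $p_i=P(G_i)$, so that $p_i\le e^{-nx_i}$.

With $x_{M+1}=C$, we have $X\le x_{i+1}$ on $G_i$, and hence $\frac1M\sum_{i\le M}x_i\ge D-2C/M$. Keeping only the indices in $\mathcal I=\{i\le M:x_i\ge1/M\}$ gives
$$\frac1M\sum_{i\in\mathcal I}x_i\ge D-\frac{2C+1}M>D'.$$
For large $n$, it follows that $\sum_{i\in\mathcal I}\lfloor nx_i/D'\rfloor\ge N$. Partition $\{1,\dots,N-1\}$ into possibly empty sets $L_i$, $i\in\mathcal I$, with $|L_i|\le nx_i/D'$.

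*Converting.* Let $\tilde P=\mathrm{Leb}\otimes\tilde\pi^{N-1}$, and choose disjoint intervals $V_i$, $i\in\mathcal I$, of length $N^{-2}$. Let $R_i^0$ be the product law in which $t$ is uniform on $V_i$, the marks in $L_i$ have law $\tilde q$, and the other marks have law $\tilde\pi$.

Under $R_i^0$, the variable $\log(dR_i^0/d\tilde P)$ has variance $O(n)$ and mean
$$2\log N+|L_i|\tilde D\le nx_i-\frac nM\Big(1-\frac{\tilde D}{D'}\Big)+2\log N.$$
By Chebyshev's inequality, it is at most $nx_i-1$ with probability $1-o(1)$, uniformly in $i$. Let $R_i$ be $R_i^0$ conditioned on this event. Then $R_i$ is within $o(1)$ of $R_i^0$ in total variation, and $R_i\le e^{nx_i}\tilde P$ for large $n$.

The measures $p_iR_i$ are bounded by $\tilde P$ and are concentrated on disjoint sets. Hence, with sums over $\mathcal I$,
$$R_0=\frac{\tilde P-\sum_ip_iR_i}{1-\sum_ip_i}$$
is a probability distribution. Consider the randomized map that outputs a draw from $R_i$ on $G_i$, for $i\in\mathcal I$, and a draw from $R_0$ elsewhere. It sends $P$ to $\tilde P$, and sends $Q'$ to
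$$\tilde Q=\frac1N\sum_{i\in\mathcal I}R_i+\Big(1-\frac{|\mathcal I|}N\Big)R_0\ \in\ \mathcal U(\tilde P).$$
The last term is at most $\tilde P$, because $p_i\le e^{-n/M}\le1/N$ for large $n$. Therefore, uniformly over $i\in\mathcal I$ and $l\in L_i$,
$$\frac1N\le\tilde Q(V_i)\le\frac1N+\frac1{N^2},\qquad \tilde Q(t\in V_i,\,b^l=y)=\frac{\tilde q(y)+o(1)}N.\tag{7}$$

*Spreading.* Put $J_l=V_i$ for $l\in L_i$. By (7), the sum $\sum_{l=1}^{N-1}\tilde Q(J_l)$ lies in $[1-1/N,1)$. We can thus choose disjoint intervals $J_l'$ with $\tilde Q(J_l')=\tilde Q(J_l)$. Let $\tilde Q'$ be given by Lemma 5.

Finally, output $b^l$ if $t\in J_l'$, and output $b^1$ if $t$ lies in none of these intervals. Under $\tilde P$, the output has law $\tilde\pi$. Under $\tilde Q'$, its law tends to $\tilde q$, by (5) and (7). Data processing and closedness give $\tilde q\in\mathcal U(\tilde\pi)$. ∎

### C.5 Completion of the Proof

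Let $r\in(0,\infty]$ be the supremum of $\mathrm{KL}(Q\|P)$ over all $P$ and all $Q\in\mathcal U(P)$. Then $\mathcal U(P)\subseteq\mathcal D_r(P)$ for every $P$.

The KL divergence is the supremum of its values on finite partitions. By passing to a partition and mixing slightly with the reference law, we find strictly positive finite pairs in $\mathcal U$ whose divergences approach $r$. By Lemma 6, $\mathcal U$ contains every strictly positive finite pair of divergence less than $r$.

Now let $Q\in\mathcal D_r(P)$ have density $L$. Choose finite partitions $\mathcal F_j$, with cells of positive $P$-probability, such that $\mathbb E_P[L\mid\mathcal F_j]\to L$ in $L^1(P)$. Let $Q_j$ have density $(1-\frac1j)\mathbb E_P[L\mid\mathcal F_j]+\frac1j$. The cell probabilities of $P$ and $Q_j$ form a strictly positive finite pair of divergence less than $r$. Sampling from $P$ within each cell shows that $Q_j\in\mathcal U(P)$. Closedness gives $Q\in\mathcal U(P)$, and hence $\mathcal U=\mathcal D_r$. ∎

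## D Analysis of the Worst Environment (Proposition 3 and Sufficiency)

Write $w(r)=W_{\mathcal D_r}(g)$. Replacing $Q$ by $(1-\lambda)Q+\lambda P$ multiplies its divergence by at most $1-\lambda$ and changes its AUC by at most $3\lambda$. Thus the nonincreasing function $w$ is continuous on $(0,\infty)$. In (1), a fraction $2/k$ of the terms have a repeated index, and at most a fraction $3/k$ involve any given index. Fix $\epsilon>0$.

*Upper bound.* Choose $Q$ and $r'$ with $\mathrm{KL}(Q\|P)<r'<r$ and $\mathrm{AUC}_Q(g)\le w(r)+\epsilon$. Under $Q^k$, the score has mean within $2/k$ of $\mathrm{AUC}_Q(g)$, and variance $O(1/k)$ by the Efron–Stein inequality. By the law of large numbers, $dQ^k/dP^k\le e^{kr'}$ with $Q^k$-probability tending to 1. For large $k$, therefore,
$$P^k\big(\mathrm{AUC}_S(g)\le w(r)+2\epsilon\big)\ge\tfrac12e^{-kr'}.$$
With probability tending to 1, at least one of the $n_k$ environments has such a score.

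*Lower bound.* We claim that if $r'>0$ and $P^k(\mathrm{AUC}_S(g)\le u)\ge e^{-kr'}$ for infinitely many $k$, then $u\ge w(r')$. Given the claim, take $u=w(r)-\epsilon$ and choose $r'>r$ with $w(r')>u$. A union bound then shows that all $n_k$ scores exceed $u$ with probability tending to 1.

To prove the claim, we use a standard conditioning argument, as in [15]. Let $\nu$ be $P^k$ conditioned on the score being at most $u$. It is exchangeable, and $\mathrm{KL}(\nu\|P^k)\le kr'$. Let $Q_j$ be the conditional law of $c_{j+1}$ given $c_1,\dots,c_j$, and put $\kappa_j=\mathbb E_\nu\mathrm{KL}(Q_j\|P)$.

The chain rule gives $\sum_{j=0}^{k-1}\kappa_j\le kr'$. Exchangeability and convexity show that $\kappa_j$ is nondecreasing. With $h=\lfloor\sqrt k\rfloor$, we obtain $\kappa_{h+1}\le r'+o(1)$ and
$$\sum_{j=0}^{h-1}(\kappa_{j+1}+\kappa_{j+2}-2\kappa_j)\le3\kappa_{h+1}.$$
Choose $j<h$ whose summand is $o(1)$. By the chain rule, this summand is the expected KL divergence of the conditional law of $(c_{j+1},c_{j+2},c_{j+3})$ from $Q_j^3$. By exchangeability and (1),
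$$\mathbb E_\nu\big[a_g(c_{j+1};c_{j+2},c_{j+3})\mid c_1,\dots,c_j\big]\le u+\frac{3j+2}k .$$

Pinsker's inequality now gives $\mathbb E_\nu(\mathrm{AUC}_{Q_j}(g)-u)_+=o(1)$. Hence $\mathrm{AUC}_{Q_j}(g)\le u+o(1)$ on an event of probability $1-o(1)$. Since $\kappa_j\le r'+o(1)$, some outcome in that event also has $\mathrm{KL}(Q_j\|P)\le r'+o(1)$. Continuity of $w$ proves the claim, and with it Proposition 3.

It follows that $\mathcal D_r$ is identifiable for $0<r<\infty$. At the endpoints, $w(0)=\lim_k\mathbb E\,\mathrm{AUC}_S(g)$, and $w(\infty)=\inf_{r<\infty}w(r)$ because bounded densities are dense in total variation. Both values are determined by the score distributions. This completes the proof of Theorem 1. ∎
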